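# Fibonacci Search with Multiple Probes: A Proof by One Subtraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-Fibonacci search of Lin and Tsai minimizes a convex function with $k$ simultaneous probes per round. The probes are split evenly around the best known point, in a pattern that repeats at every scale. Lin and Tsai derive its shrinking factor from a principle of balance, treating $k\equiv1$ and $k\equiv3 \pmod 4$ separately.

We obtain their formula for all odd $k$ from one subtraction, without that principle. Separately, we show that the resulting rate is optimal among deterministic bracketing searches that split their probes evenly and use only the position of the best point. For odd $k\ge3$, the restriction to even splits is necessary.

**Keywords:** *Fibonacci search, block search, convex function*

## 1 Introduction

Let $f$ be a convex function that attains its minimum on an interval. A *bracket* is a triple $a<x<b$ such that $f(x)$ is known and $[a,b]$ contains a minimizer. We call $x$ its *pivot* and $[a,x]$, $[x,b]$ its *sides*. Its *ratio* is the length of the shorter side divided by that of the longer. In one *round* we evaluate $f$ at $k$ new points of $(a,b)$, the *probes*. Together with the pivot, they cut $[a,b]$ into $k+2$ segments. An interior partition point of least value becomes the next pivot, and its two neighbors become the next endpoints. The new length divided by the old is the *shrinking factor*.

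The case $k=1$ goes back to Kiefer [4]. Minimax searches with simultaneous probes were found by Avriel and Wilde [1] and by Karp and Miranker [3]. The golden block search [2] is a variant in which the number of rounds need not be known in advance. Lin and Tsai [5] study a search that *splits the probes evenly*, with $\lfloor k/2\rfloor$ on one side of the pivot and $\lceil k/2\rceil$ on the other.

Theorems 1 and 2 below are due to Lin and Tsai, and theirs is the only earlier proof of Theorem 2 that we know. It counts segments separately for $k=4\ell-3$ and $k=4\ell-1$, arrives twice at the same quadratic, and then computes and merges two shrinking factors. We keep their partition and replace this calculation by a cancellation that needs no cases. Two elementary facts, also used in [5], come first.

**Observation 1** *After a round, the new interval still contains a minimizer.*

*Proof.* Let $y$ be the new pivot, and suppose that a minimizer $z\in[a,b]$ was discarded. Some interior partition point $u$ lies strictly between $y$ and $z$. If $f(z)<f(y)$, convexity gives $f(u)<f(y)$, contrary to the choice of $y$. So $y$ is itself a minimizer. □

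For $0<\alpha\le1$, write
$$S_j=1+\alpha+1+\alpha+\cdots\qquad(j\text{ terms}).$$

**Observation 2** *Suppose that the $k+2$ segments, read from one end, are proportional to $1,\alpha,1,\alpha,\dots$. Then, whatever the outcome, the new bracket has ratio $\alpha$ and the shrinking factor is $(1+\alpha)/S_{k+2}$.*

*Proof.* Two adjacent segments are kept, one of each kind. □

The *$k$-Fibonacci search* starts from a bracket of ratio $\alpha$ and uses this partition in every round, with the probes split evenly. The starting ratio, also assumed in [5], is arranged by the choice of the first pivot. Brackets of equal ratio agree up to translation, scaling and reflection. By Observation 2, the search can therefore be run indefinitely if and only if

$(*)$ *a middle point of the partition divides the interval in the ratio $\alpha$.*

Here a *middle point* is one with $\lfloor k/2\rfloor+1$ segments on one side and $\lceil k/2\rceil+1$ on the other.

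## 2 Main Results

We write $\rho_k$ for the shrinking factor of the $k$-Fibonacci search. For even $k$ the search takes $\alpha=1$, and the argument is that of [5].

**Theorem 1 (Even Fibonacci search)** *For even $k$, the ratio $\alpha=1$ satisfies $(*)$, and $\rho_k=1/(k/2+1)$.*

*Proof.* The middle point bisects the interval, and two of $k+2$ equal segments are kept. □

For odd $k$, condition $(*)$ determines the ratio.

**Theorem 2 (Odd Fibonacci search)** *Let $k$ be odd and $\ell=\lceil k/4\rceil$. Exactly one ratio satisfies $(*)$, namely $\alpha=(\sqrt{4\ell^2+1}-1)/(2\ell)$. Started at this ratio, the $k$-Fibonacci search shrinks the bracket in every round by exactly*
$$\rho_k=\frac{1+\alpha}{\lceil k/2\rceil(1+\alpha)+1}.$$

*Proof.* Put $m=\lceil k/2\rceil$. The pattern $1,\alpha,\dots,\alpha,1$ has $2m+1$ terms and reads the same from both ends, so $(*)$ says that $S_m=\alpha S_{m+1}$. Compare the two $m$-term sums
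$$\begin{array}{rcccccccccc}
S_m&=&1&+&\alpha&+&1&+&\alpha&+&\cdots\\
\alpha S_{m+1}-\alpha&=&\alpha^2&+&\alpha&+&\alpha^2&+&\alpha&+&\cdots
\end{array}$$
On subtracting, only the $\lceil m/2\rceil=\ell$ odd-numbered terms survive. Hence $(*)$ is equivalent to
$$\alpha=\ell(1-\alpha^2).$$
The stated $\alpha$ is the only positive root, and it is less than $1$. Observation 2, with $S_{k+2}=m(1+\alpha)+1$, gives $\rho_k$. □

Both theorems of [5] are now proved. That paper also argues informally, through its principle of balance, that the partition is the best one. We have not used this claim, but a precise form of it has a short proof.

By a *strategy* we mean a deterministic rule that places each round's probes knowing only the brackets so far, and not the numerical values of $f$. Its partitions need not alternate or repeat. The proof below groups adjacent segments in pairs, a standard device in minimax search (compare [1, 3]).

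**Theorem 3 (Optimality of the rate)** *Fix a strategy with $k$ probes per round. If $k$ is odd, assume that it always splits them evenly. For every initial triple $a<x<b$ and every $n$, there is a convex function on which the bracket after $n$ rounds has length at least $\frac12\rho_k^{\,n}(b-a)$. For even $k$, the factor $\frac12$ can be omitted.*

*Proof.* We first choose the outcomes of the rounds, and then a function that produces them.

For even $k$, the segments form $k/2+1$ disjoint adjacent pairs, and we keep the longest pair.

For odd $k$, take $\alpha$ and $m$ as above and give each bracket the weight
$$w=\max\{\text{longer side},\ \text{total length}/(1+\alpha)\}.$$
This lies between half its length and its length. Let $s$ be the largest weight among the $k+1$ possible outcomes of a round. Every segment has length at most $s$, and every adjacent pair at most $s(1+\alpha)$. So any $j$ consecutive segments have total length at most $sS_j$. Each side of the current bracket has at most $m+1$ segments, and
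$$S_{k+2}=S_m+S_{m+1}=(1+\alpha)S_{m+1}.$$
Thus the current weight satisfies $w\le sS_{m+1}=s/\rho_k$. Choosing an outcome of largest weight in every round gives the bound.

Now let $x=x_0,x_1,\dots,x_n$ be the chosen pivots, and let $J_j$ be the convex hull of $\{x_j,\dots,x_n\}$. For $\varepsilon>0$, the function
$$f(t)=\sum_{j=0}^n\varepsilon^j\operatorname{dist}(t,J_j)$$
is convex. Since $x_j\in J_i$ for all $i\le j$, we have $f(x_j)=O(\varepsilon^{j+1})$. The interval $J_j$ lies strictly between the neighbors of $x_j$ in the partition of round $j$. Hence every other point of that partition has value at least $c\varepsilon^j$, with $c>0$ independent of $\varepsilon$. For small $\varepsilon$, the function $f$ produces all the chosen outcomes. □

## 3 Conclusion and remarks

The subtraction explains why $k=4\ell-3$ and $k=4\ell-1$ share a ratio. Passing from the first to the second appends the same term $\alpha$ to both rows, and it cancels.

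For odd $k=2m-1\ge3$, Theorem 3 fails without the even split, so $\rho_k$ should not be read as the optimum over all strategies. To see this, use the pattern $1,\beta,\dots,\beta,1$ with the pivot at the end of the *first* segment. The sides are $1$ and $m(1+\beta)$, so the ratio reproduces itself when $m\beta(1+\beta)=1$. This is the golden block scheme of Avriel and Wilde [2]. By Observation 2, its shrinking factor is
$$\frac{1+\beta}{m(1+\beta)+1}=\beta .$$
For $m\ge2$, the equations for $\alpha$ and $\beta$ give $\beta<\frac12<\alpha$. Since $(1+t)/(m(1+t)+1)$ increases with $t>0$, it follows that $\beta<\rho_k$. Figure 1 compares the two factors.

| $k$ | 1 | 3 | 5 | 7 |
|---|---|---|---|---|
| even split, $\rho_k$ | 0.618 | 0.382 | 0.281 | 0.219 |
| golden block, $\beta$ | 0.618 | 0.366 | 0.264 | 0.207 |

Figure 1: Shrinking factors for small odd $k$.

Theorem 3 does not cover searches that use the numerical values of $f$ to trim the interval further. For one probe per round, these are treated by Witzgall [6].

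Finally, Theorem 2 can be written as $1/\rho_k=m+1/(1+\alpha)$. Together with Theorem 1, this gives
$$\frac{2}{k+3}<\rho_k\le\frac{2}{k+2}\qquad\text{for all }k\ge1.$$
So $\rho_k$ is strictly decreasing and $k\rho_k\to2$, as stated without proof in [5]. The difference $2/k-\rho_k$ has exact order $1/k^2$, so the error term $o(1/k^2)$ given there should read $O(1/k^2)$.
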